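# When do the regulators matter? Sharp sampling thresholds for drift inference in reflected diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Zhang estimate the drift of a diffusion with two reflecting barriers either from the whole path or from $n$ observations, at step $\Delta$, of the state and both regulators. We determine when these two kinds of data, and the sampled states alone, are asymptotically equivalent in Le Cam's sense. The process lives on $[0,1]$ with unit diffusion coefficient, the drift ranges over a Hölder ball of order $\beta\ge1$, $\Delta\le1$ and $n\Delta\to\infty$. The Le Cam distance created by discarding the regulators tends to $0$ if and only if $n\Delta^{\beta+3/2}\to0$. It tends to its largest possible value if and only if $n\Delta^{\beta+3/2}\to\infty$. The sample, with or without regulators, is equivalent to the path if and only if $n\Delta^{\beta+1}\to0$ when $\beta\le4$, and if and only if $n\Delta^{(8\beta+13)/9}\to0$ when $\beta\ge4$.

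**Keywords:** Reflected stochastic processes; Regulators; Discrete observations; Continuous observations; Le Cam distance

## 1. Introduction

Let $W$ be a standard Brownian motion on a filtered probability space, and consider the reflected stochastic differential equation
$$
dX_t=b(X_t)\,dt+dW_t+dL_t-dR_t,\qquad X_0=x_0\in[0,1]. \tag{1}
$$
The regulators $L$ and $R$ are continuous, nondecreasing and start from zero. They keep $X$ in $[0,1]$, and grow only when $X$ is at $0$ and at $1$, respectively. The drift $b$ is unknown. Any known barriers and known constant diffusion coefficient can be brought to this form by rescaling space and time.

Han and Zhang [12] study two Nadaraya–Watson estimators of a Lipschitz drift. One uses the path on $[0,T]$. The other uses $(X_{t_k},L_{t_k},R_{t_k})$ at $t_k=k\Delta$, $0\le k\le n$, where $T=n\Delta$. They state the same limit law for both, under conditions that imply $n\Delta^2\to0$. In a queue, the regulators represent idleness and lost work, and recording them requires monitoring between the sampling times. This raises two questions. When are the regulators needed? And how far does the agreement between discrete and continuous data extend, if all statistical procedures are allowed?

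Drift inference from the sampled states of a reflected diffusion is studied in [6, 11, 19]. Hu and Lee [13] estimate a drift parameter of reflected fractional Brownian motion from the regulator alone. We know of no earlier comparison, in Le Cam distance, of the samples with and without regulators.

For diffusions without reflection, equivalence of sample and path was proved by Milstein and Nussbaum [14] for small noise, by Dalalyan and Reiß [8] in the ergodic case, and by Genon-Catalot and Larédo [10]. The standard sufficient condition over long horizons is $n\Delta^2\to0$, and we know of no matching necessary condition. In regular parametric models the relative loss of Fisher information is only of order $\Delta^2$ [1, 20], which suggests that smoothness should allow longer steps.

We answer both questions with necessary and sufficient conditions, for Hölder drifts of order $\beta\ge1$. For Lipschitz drifts, the agreement in [12] extends to all procedures with bounded loss exactly when $n\Delta^2\to0$. The regulators are superfluous in the larger range $n\Delta^{5/2}\to0$, and only there. For smoother drifts both conditions weaken, and the condition for recovering the path changes form at $\beta=4$.

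Section 2 gives the assumptions and results, and Section 3 the proofs. Section 4 contains examples, and Section 5 concludes.

## 2. Main Results

### 2.1. Notation and Assumptions

We work under the following conditions.

i. The drift lies in $\Theta=\Theta(\beta,M)$, where $\beta\ge1$ and $M>0$ are fixed. With $k$ the largest integer strictly below $\beta$, this means that $b,\dots,b^{(k)}$ are bounded by $M$ and $|b^{(k)}(x)-b^{(k)}(y)|\le M|x-y|^{\beta-k}$.

ii. $\Delta=\Delta_n\le1$ and $T=n\Delta\to\infty$ as $n\to\infty$.

Write $\mathbb P_b^x$ for the law of (1) started at $x$. We compare three experiments indexed by $\Theta$:

- $\mathcal S$ observes the states $(X_{t_k})_{k\le n}$;
- $\mathcal D$ observes $(X_{t_k},L_{t_k},R_{t_k})_{k\le n}$;
- $\mathcal C$ observes $(X_t,L_t,R_t)_{t\le T}$.

Let $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. For experiments $\mathcal E=(P_b)$ and $\mathcal E'=(P_b')$, put
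$$
\delta(\mathcal E,\mathcal E')=\inf_{\mathsf K}\sup_{b\in\Theta}\mathrm{TV}(\mathsf KP_b,P_b')\in[0,1],
$$
where $\mathsf K$ runs over Markov kernels. Our experiments are nested, so this deficiency of the smaller one is their Le Cam distance. It bounds the difference of the Bayes risks for every loss with values in $[0,1]$.

The results are expressed through
$$
h=T^{-1/(2\beta+1)},\qquad \varepsilon=\frac{\sqrt\Delta}{h},\qquad \rho=h^{-1/2}\,\varepsilon^{\min(\beta,4)} .
$$
Thus $h$ is the usual optimal bandwidth, and
$$
\varepsilon^{2\beta+1}=n\Delta^{\beta+3/2},\qquad
\rho^2=\begin{cases}n\Delta^{\beta+1},&\beta\le4,\\ \big(n\Delta^{(8\beta+13)/9}\big)^{9/(2\beta+1)},&\beta\ge4.\end{cases}
$$

Throughout, $n$ is large. Positive constants $c,C$ depend only on $\beta$ and $M$ unless stated otherwise. For functions on $[0,1]$, $\|\cdot\|_p$ refers to Lebesgue measure.

The invariant density is $\pi_b(x)\propto\exp(2\int_0^xb)$, so $c\le\pi_b\le C$. (The exponent is printed with the opposite sign in [12].) Write $\pi_b(F)=\int F\pi_b$, and let $P_t$ and $p_t$ be the semigroup and transition density. *Step $k$* means the path of $(X,L-L_{t_k},R-R_{t_k})$ on $[t_k,t_{k+1}]$.

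**Lemma 1.** *Under conditions i and ii, the following hold uniformly in $b$ and the starting point.*

*a. $|p_t(x,y)-\pi_b(y)|\le Ct^{-1/2}e^{-ct}$. Consequently $\sum_{k<n}\mathbb EF(X_{t_k})\le\|F\|_\infty+Cn\|F\|_1$ for $F\ge0$.*

*b. For $t\ge1$ and jointly measurable $F_s(x)$,*
$$
\mathbb E\Big(\int_0^t\big(F_s(X_s)-\pi_b(F_s)\big)ds\Big)^2\le Ct\sup_s\|F_s\|_1^2 .
$$

*c. Let $\xi_k$ be a fixed functional of step $k$ with $|\xi_k|\le\mathbf 1\{X_{t_k}\in I\}$, where $I\subset[0,1]$ is an interval of length $|I|\ge\sqrt\Delta$. If $\bar\xi$ is its stationary mean, then $\mathbb E(\sum_{k<n}\xi_k-n\bar\xi)^2\le C(n|I|)^2/T$.*

*d. $\mathbb P(\sup_{t\le\Delta}|X_t-X_0|\ge z\sqrt\Delta)\le Ce^{-cz^2}$ for $z\ge0$.*

### 2.2. The information in the regulators

**Theorem 2.** *Under conditions i and ii,*
$$
\delta(\mathcal S,\mathcal D)\to0\iff\varepsilon\to0,\qquad\qquad
\delta(\mathcal S,\mathcal D)\to1\iff\varepsilon\to\infty .
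$$
*Moreover, $\delta(\mathcal S,\mathcal D)\le C\sqrt\varepsilon$.*

The lower bounds come from a drift concentrated in a layer at the barrier that is thin compared with $\sqrt\Delta$. The states hardly see this drift. The numerator of the estimator of [12], taken at the barrier with a uniform kernel of width $\sqrt\Delta$, does see it.

### 2.3. Discrete and continuous observations

**Theorem 3.** *Under conditions i and ii,*
$$
\delta(\mathcal D,\mathcal C)\to0\iff\delta(\mathcal S,\mathcal C)\to0\iff\rho\to0 .
$$
*If $\rho\to\infty$, both distances tend to $1$.*

**Remark 1.** The exponent $4$ has a simple heuristic explanation. Sampling loses a fraction $(\Delta/h^2)^2=\varepsilon^4$ of the information on a perturbation of width $h$. There are $1/h$ such perturbations, and their losses add in squares, which gives $h^{-1/2}\varepsilon^4$. For $\beta<4$, perturbations of width $\sqrt\Delta$ contribute more.

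## 3. Proofs of the Main Results

Auxiliary symbols are local to each proof. Let $Y=X-L+R$, and let $B$ be a primitive of a Lipschitz drift $b$. By the formulas of Girsanov and Itô, on $[0,t]$,
$$
\begin{aligned}
\log\frac{d\mathbb P_b^x}{d\mathbb P_0^x}&=\int_0^tb(X_s)\,dY_s-\frac12\int_0^tb^2(X_s)\,ds\\
&=B(X_t)-B(x)-b(0)L_t+b(1)R_t-\frac12\int_0^t(b'+b^2)(X_s)\,ds .
\end{aligned}\tag{2}
$$
Given the sampled states, the steps are independent. They remain independent if we also condition on a separate function of each step.

The semigroup is $P_t=e^{-tA}$, where $Af=-(\pi_bf')'/(2\pi_b)$ with Neumann boundary conditions. This operator is self-adjoint in $L^2(\pi_b)$, whose inner product we write $\langle\cdot,\cdot\rangle$. It has discrete spectrum and quadratic form $\frac12\int(f')^2\pi_b$ on $H^1$. By Poincaré's inequality its spectral gap is at least $c$.

We write $\mathrm{KL}$ for Kullback–Leibler divergence and use the standard bounds $\mathrm{KL}\le\chi^2$, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.

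**Proof of Lemma 1.** a. If $\pi_b(f)=0$, then $u=P_tf$ has a zero. The spectral theorem gives
$$
\|u\|_\infty^2\le2\|u\|_2\|u'\|_2\le Ct^{-1/2}e^{-ct}\|f\|_2^2 .
$$
By symmetry, $P_t-\pi_b$ obeys the same bound from $L^1$ to $L^2$. Composing the two bounds proves the first claim. Summing over $k\ge1$ proves the second.

b. This is the argument of [5]. Put $\bar F_s=F_s-\pi_b(F_s)$, and normalize $\sup_s\|F_s\|_1=1$. By a, for $s<v$,
$$
\big|\mathbb E[\bar F_v(X_v)\mid X_s]\big|\le C(v-s)^{-1/2}e^{-c(v-s)},\qquad \mathbb E|\bar F_s(X_s)|\le C(1+s^{-1/2}).
$$
Expand the square and integrate.

c. Let $f(x)=\mathbb E^x\xi_0$ and $\bar f=f-\bar\xi$, and note that $n|I|\ge T$. The martingale $\sum(\xi_k-f(X_{t_k}))$ has variance at most $Cn|I|$. By a, $\sum_{k<n}\mathbb E|\bar f(X_{t_k})|\le Cn|I|$ and $\sum_{j\ge0}\|P_{j\Delta}\bar f\|_\infty\le C|I|/\Delta$. Hence $\mathbb E(\sum\bar f(X_{t_k}))^2\le Cn|I|^2/\Delta$.

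d. Between its last visit to one level and its first subsequent visit to another, $X$ is not reflected. So the oscillation of $X$ on $[0,\Delta]$ is at most $M\Delta$ plus that of $W$. ∎

### 3.1. Preliminary lemmas

**Lemma 4.** *Suppose $\varepsilon\le K$, and let $\mu$ be a probability measure on $[0,1]$. From any block of at least $n/4$ consecutive states, one can construct an estimator $\hat b$ with finitely many values, all in $\Theta$, such that $\mathbb E\|\hat b-b\|_{L^2(\mu)}^2\le C_Kh^{2\beta}$. The bound is uniform in $b$, $\mu$ and the starting point.*

**Proof.** Discard the first unit of time. By Lemma 1a, the law of the remaining $N$ states is at most $C$ times their stationary law, so we may assume stationarity. With $\bar f=f-\pi_b(f)$, the spectral theorem gives
$$
\operatorname{Var}\Big(\frac1N\sum f(X_{t_k})\Big)\le\frac CN\|f\|_2^2+\frac2{N\Delta}\langle\bar f,A^{-1}\bar f\rangle .
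$$
The last inner product is at most $C\|f\|_2^2$. If $f=\kappa'$ and $\kappa(0)=\kappa(1)=0$, it is at most $C\|\kappa\|_2^2$. Indeed, for centred $v$ we have $|\langle\kappa',v\rangle|=|\int\kappa(v\pi_b)'|\le C\|\kappa\|_2\|v'\|_2$.

Choose $\kappa\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $\kappa_x(y)=h^{-1}\kappa(\pm(y-x)/h)$, with the plus sign when $x\le1/2$ and the minus sign otherwise. The sample means of $\kappa_x$ and $-\kappa_x'$ estimate $\pi_b(x)$ and $\pi_b'(x)=2b(x)\pi_b(x)$. Their biases are $O(h^\beta)$, and their variances are at most
$$
C\big((nh^3)^{-1}+(Th)^{-1}\big)=C(\varepsilon^2+1)h^{2\beta}.
$$
Truncate the first mean from below at the known lower bound for $\pi_b$. Half the ratio of the second mean to the first then estimates $b(x)$ with mean squared error $C_Kh^{2\beta}$, for every $x$. Finally, project in $L^2(\mu)$ onto a finite $h^\beta$-net of $\Theta$ for the uniform norm. ∎

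Let $\nu_b(\cdot\mid x,y)$ be the law of $U=(L_\Delta,R_\Delta)$ given $X_0=x$ and $X_\Delta=y$. Put $d(x)=\min(x,1-x)$, and let $\mu_h$ be the uniform law on $[0,h]\cup[1-h,1]$.

**Lemma 5.** *Suppose $\varepsilon\le K$. Let $b,b_0\in\Theta$ and $\eta=h^\beta+\|b-b_0\|_{L^2(\mu_h)}$. Then*
$$
\mathbb E_b^x\,\mathrm{KL}\big(\nu_{b_0}(\cdot\mid x,X_\Delta)\,\|\,\nu_b(\cdot\mid x,X_\Delta)\big)\le C_K\,\Delta\,\eta^2e^{-c\,d(x)^2/\Delta}.
$$

**Proof.** Put $g=b-b_0$. Taylor expansion at the barriers and equivalence of norms on polynomials of fixed degree give
$$
|g(y)|\le C\eta\,(1+d(y)/h)^\beta\le C_K\eta\,(1+d(y)/\sqrt\Delta)^\beta .
$$
Work under $\mathbb P_b^x$, and let $Z=d\mathbb P_{b_0}^x/d\mathbb P_b^x$ on $[0,\Delta]$. Its moments of any fixed order, positive or negative, are bounded. The density process satisfies $dZ_t=-Z_tg(X_t)\,dW_t$. So the Burkholder–Davis–Gundy inequality and Lemma 1d give
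$$
\|Z-1\|_{L^4}^2\le C\Big\|\int_0^\Delta g^2(X_t)\,dt\Big\|_{L^4}\le C_K\Delta\eta^2\big(1+d(x)/\sqrt\Delta\big)^{2\beta}.
$$
Let $z=\mathbb E[Z\mid X_\Delta,U]$ and $\bar z=\mathbb E[Z\mid X_\Delta]$. The $\chi^2$-divergence of the two conditional laws is $\operatorname{Var}(z\mid X_\Delta)/\bar z^2$.

Given $X_\Delta$, take an independent copy $U'$ of $U$, with corresponding value $z'$. Since $z=z'$ when $U=U'=0$, the expected divergence is at most
$$
\mathbb E\big[\mathbf 1_{\{U\ne0\}}(z-z')^2\bar z^{-2}\big]\le4\,\mathbb P(U\ne0)^{1/4}\,\|Z-1\|_{L^4}^2\,(\mathbb EZ^{-8})^{1/4},
$$
by the inequalities of Hölder and Jensen. Lemma 1d gives $\mathbb P(U\ne0)\le Ce^{-cd(x)^2/\Delta}$, which absorbs the polynomial factor. ∎

The next lemma bounds the information in the states by the *primitive* of the drift.

**Lemma 6.** *Let $B$ be smooth, and constant near each barrier. Under $\mathbb P_0^x$,*
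$$
\mathbb E\Big(\mathbb E\Big[\int_0^\Delta B'(X_t)\,dW_t\Bigm|X_\Delta\Big]\Big)^2\le16\,\mathbb EB(X_\Delta)^2 .
$$

**Proof.** Realize $X=\operatorname{dist}(V,2\mathbb Z)$, where $V$ is a Brownian motion started at $x$. Extend $B$ to a smooth even function of period $2$. The stochastic integral equals $B(V_\Delta)-B(x)-\frac12\int_0^\Delta B''(V_t)\,dt$.

Let $\varphi_t$ be the $N(0,t)$ density. Given $V_\Delta=y$, the expected occupation density of $V$ is
$$
\ell(z)=\frac{\int_0^\Delta\varphi_t(z-x)\varphi_{\Delta-t}(y-z)\,dt}{\varphi_\Delta(y-x)}=\frac{\int_{|z-x|+|z-y|}^\infty\varphi_\Delta(r)\,dr}{\varphi_\Delta(y-x)} .
$$
The two numerators agree because they have the same Laplace transform in $\Delta$.

Thus $\ell$ is constant between $x$ and $y$. By the reflection principle, $\ell'(z)=-2\,\mathbb P(\max V>z\mid V_\Delta=y)$ above both points, and $\ell'(z)=2\,\mathbb P(\min V<z\mid V_\Delta=y)$ below both. Integration by parts now gives
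$$
\mathbb E\Big[\int_0^\Delta B'(X_t)\,dW_t\Bigm|V_\Delta\Big]=2B(V_\Delta)-\mathbb E\big[B(\max V)+B(\min V)\mid V_\Delta\big].
$$
Both $\max V-x$ and $x-\min V$ have the law of $|V_\Delta-x|$. Hence $\mathbb EB(\max V)^2+\mathbb EB(\min V)^2=2\,\mathbb EB(V_\Delta)^2$. The triangle inequality and Jensen's inequality finish the proof. ∎

Altmeyer and Chorowski [2] bound the error of a Riemann sum by spectral calculus. We need an exact martingale form of this error, and stability of its variance in $b$. Put $s(t)=t_{k+1}-t$ for $t\in[t_k,t_{k+1})$.

**Lemma 7.** *For $b\in\Theta$ and $f\in H^1$ there are functions $u_s\in H^1$, $0\le s\le\Delta$, linear in $f$, with $\int_0^\Delta u_s\,ds=0$ and $\|u_s\|_\infty+\|u_s'\|_2\le C\Delta\|f'\|_2$, such that under $\mathbb P_b^x$, for every $N$,*
$$
\int_0^{t_N}f(X_t)\,dt-\Delta\sum_{k=1}^Nf(X_{t_k})=\int_0^{t_N}u_{s(t)}'(X_t)\,dW_t+u_\Delta(X_0)-u_\Delta(X_{t_N}).
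$$
*The quadratic form $e_b(f)=\Delta^{-1}\int_0^\Delta\pi_b\big((u_s')^2\big)ds$ satisfies, for $b,b_0\in\Theta$,*
$$
|e_b(f)-e_{b_0}(f)|\le C\Delta^2\|f'\|_2^2\,\|b-b_0\|_2 .
$$

**Proof.** Put $u_s=r_s(A)(f-\pi_b(f))$, where
$$
r_s(\lambda)=\frac1\lambda-\frac{\Delta e^{-\lambda s}}{1-e^{-\lambda\Delta}},\qquad\lambda>0 .
$$
As a function of $s$, $r_s$ is increasing, has integral zero, and satisfies $r_\Delta-r_0=\Delta$. Hence $|r_s|\le\Delta$, which gives the bounds on $u_s$.

Also $\partial_sr_s+\lambda r_s=1$. For an eigenfunction $f$, the identity therefore follows from Itô's formula on each step. It extends to $H^1$ by density and Lemma 1a.

With $\omega_k=2\pi k/\Delta$, direct integration and the partial fraction expansion of $\coth$ give
$$
\frac{2\lambda}\Delta\int_0^\Delta r_s(\lambda)^2ds=\Delta\coth\frac{\lambda\Delta}2-\frac2\lambda=\sum_{k\ge1}\frac{4\lambda}{\lambda^2+\omega_k^2}.
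$$
So $e_b(f)=4\sum_k\omega_k^{-2}\operatorname{Re}q(\omega_k)$, where $q(\omega)=\langle f,i\omega A(A+i\omega)^{-1}f\rangle$.

The number $q(\omega)$ is the value of the functional
$$
z\mapsto\int\Big(\tfrac12(f'-z')^2+i\omega z^2\Big)\pi_b
$$
at its unique critical point $z=A(A+i\omega)^{-1}f$ in complex $H^1$. By the spectral theorem, $\|f'-z'\|_2^2+\omega\|z\|_2^2\le C\|f'\|_2^2$.

These facts hold for every weight on the segment from $\pi_{b_0}$ to $\pi_b$. Along this segment $z$ is differentiable, by the Lax–Milgram theorem. Since $z$ is critical, the derivative of $q(\omega)$ is
$$
\int\Big(\tfrac12(f'-z')^2+i\omega z^2\Big)(\pi_b-\pi_{b_0}).
$$
Use $\|\pi_b-\pi_{b_0}\|_\infty\le C\|b-b_0\|_2$ and sum over $k$. ∎

**Lemma 8.** *Let $\beta>2$, $\rho\to0$ and $N=\lfloor n/2\rfloor$. For each $b_0\in\Theta$ there is a Markov kernel that maps a point $y\in[0,1]$ and a sample $(X_{t_k},L_{t_k},R_{t_k})_{k\le N}$ to a path on $[0,T/2]$, with the following property. If the sample comes from $\mathbb P_b^x$, the total variation distance between the law of the output and $\mathbb P_b^y$ tends to zero. For each fixed $K$, the convergence is uniform over $x$, $y$ and $b,b_0\in\Theta$ with $\|b-b_0\|_2\le Kh^\beta$.*

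**Proof.** Constants may depend on $K$. Take an orthonormal wavelet basis $(\phi_j)$ of $L^2[0,1]$ of regularity above $\max(\beta,4)$, ordered by level [7]. We use its standard properties
$$
\sum_{j>m}\Big(\int b\phi_j\Big)^2\le Cm^{-2\beta}\quad(b\in\Theta),\qquad
\|F\|_{H^s}^2\asymp\sum_jj^{2s}\Big(\int F\phi_j\Big)^2\quad(s=2,4). \tag{3}
$$
Set
$$
m=\lfloor\min(\Delta^{-1/2},T^{1/4})\rfloor,\qquad\tau=T^{-1/5},\qquad T_0=t_N .
$$
Let $\phi=(\phi_1,\dots,\phi_m)^\top$, $g=b-b_0$, $\vartheta=\int g\phi$ and $g_m=\vartheta^\top\phi$. Since $\varepsilon\to0$, we have $T\Delta^\beta\le\rho^2$. Therefore
$$
T\|g-g_m\|_2^2\to0,\qquad\|g\|_2\le KT^{-2/5},\qquad\tau\sqrt m\to0. \tag{4}
$$
We also use the following consequence of Pinsker's inequality, where HS denotes the Hilbert–Schmidt norm:
$$
\mathrm{TV}\big(N(a,\Xi),N(a',\Xi')\big)\le C|\Xi^{-1/2}(a-a')|+C\|\Xi^{-1/2}(\Xi'-\Xi)\Xi^{-1/2}\|_{\rm HS}. \tag{5}
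$$

*Part 1: a statistic.* Let $\Phi'=\phi$ and $f=\frac12\phi'+b_0\phi$. From the sample, compute
$$
S=T_0^{-1/2}\Big(\Phi(X_{T_0})-\Phi(X_0)-\phi(0)L_{T_0}+\phi(1)R_{T_0}-\Delta\sum_{k=1}^Nf(X_{t_k})\Big).
$$
Itô's formula and Lemma 7, applied to each coordinate, give
$$
S=\mathcal M_{T_0}+\sqrt{T_0}\,\pi_b(g\phi)+\mathcal R,\qquad\mathcal M_t=T_0^{-1/2}\int_0^t(\phi+u_{s(v)}')(X_v)\,dW_v .
$$
The remainder $\mathcal R$ consists of the two endpoint terms of Lemma 7 and the fluctuation of $\int(g\phi)(X_t)\,dt$, divided by $\sqrt{T_0}$. We have $\Delta\|f_j'\|_2\le C\Delta j^2\le C$. So Lemma 1b gives
$$
\mathbb E|\mathcal R|^2\le Cm(T^{-1}+\|g\|_2^2)=o(\tau).
$$

Let $\Sigma_b=\pi_b(\phi\phi^\top)$, and define the symmetric matrix $Q_b$ by $v^\top Q_bv=e_b(v^\top f)$. Write $\Sigma$ and $Q$ for the known matrices $\Sigma_{b_0}$ and $Q_{b_0}$. By (3) and Lemma 7, for a suitable $C_1$ depending only on $\beta$ and $M$,
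$$
cI\preceq\Sigma\preceq CI,\qquad0\preceq Q\preceq G:=C_1\Delta^2\operatorname{diag}(j^4)_{j\le m}\preceq CI .
$$
Both $\Sigma_b-\Sigma$ and $Q_b-Q$ have operator norm at most $C\|g\|_2$.

Because $\int_0^\Delta u_s\,ds=0$, the stationary mean of $\langle\mathcal M\rangle_{T_0}$ is $\Sigma_b+Q_b$. Lemma 1b, applied to each entry, yields
$$
\mathbb E\|\langle\mathcal M\rangle_{T_0}-\Sigma-Q\|_{\rm HS}\le C\big(mT^{-1/2}+\sqrt m\,\|g\|_2\big)\le CT^{-1/4}=o(\tau). \tag{6}
$$
By (4), we also have $\sqrt{T_0}\,|\pi_b(g\phi)-\Sigma\vartheta|\to0$.

*Part 2: Gaussian approximation.* We complete the martingale as in Dalalyan and Reiß [8, 9]. Put $\Gamma=\Sigma+G+\tau I$. Let $\sigma$ be the first time at which $\Gamma-\langle\mathcal M\rangle$ is singular, capped at $T_0$. By (6), $\mathbb P(\sigma=T_0)\to1$.

For an independent $\zeta\sim N(0,I)$, the vector
$$
\mathcal M_\sigma+(\Gamma-\langle\mathcal M\rangle_\sigma)^{1/2}\zeta
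$$
is exactly $N(0,\Gamma)$. This follows from $\mathbb E\exp(iv^\top\mathcal M_\sigma+\frac12v^\top\langle\mathcal M\rangle_\sigma v)=1$.

Add to $S$ independent centred Gaussian noise of covariance $\Xi=G-Q+\tau I\succeq\tau I$, and call the result $S_1$. Conditionally on the path, compare $N(\mathcal M_{T_0}+\mathcal R,\Xi)$ with $N(\mathcal M_\sigma,\Gamma-\langle\mathcal M\rangle_\sigma)$. By (5), (6) and the bound on $\mathcal R$, their distance tends to zero in probability.

Thus the law of $S_1$ is within $o(1)$ of $N(\sqrt{T_0}\,\pi_b(g\phi),\Gamma)$. By (4) and (5), it is within $o(1)$ of
$$
N(\sqrt{T_0}\,\Sigma\vartheta,\ \Sigma+G).
$$

*Part 3: removing the excess variance.* The idea of matching the covariance at the price of a small change in the mean also appears in sample amplification [3]. Multiply $S_1$ by $H=\Sigma(\Sigma+G)^{-1}$. The Gaussian covariance becomes $\Sigma(\Sigma+G)^{-1}\Sigma\preceq\Sigma$. Add independent Gaussian noise to raise it to $\Sigma$, and call the result $S_2$.

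The Gaussian mean is now $\sqrt{T_0}(\Sigma\vartheta-HG\vartheta)$, and
$$
T|HG\vartheta|^2\le CT\Delta^4\sum_{j\le m}j^8\vartheta_j^2\le C\rho^2 .
$$
For the last inequality, use (3). The sum is at most $Cm^{8-2\beta}$ if $\beta<4$, and at most $C\|g\|_{H^4}^2\le C$ if $\beta=4$. If $\beta>4$, splitting it at $j=1/h$ gives the bound $Ch^{2\beta-8}$.

So the law of $S_2$ is within $o(1)$ of $N(\sqrt{T_0}\,\Sigma\vartheta,\Sigma)$. Put $\mathcal I=(1+\tau)T_0\Sigma$. By (4) and (5), the law of $(1+\tau)\sqrt{T_0}\,S_2$ is within $o(1)$ of $N(\mathcal I\vartheta,\mathcal I)$.

*Part 4: producing the path.* This part also follows [8, 9]. For arbitrary $\vartheta\in\mathbb R^m$, consider the process with drift $b_0+\vartheta^\top\phi$ started at $y$. Put $\mathcal J_t=\int_0^t\phi\phi^\top(X_s)\,ds$. Let $\sigma'$ be the first time at which $\mathcal I-\mathcal J_t$ is singular, capped at $T/2$.

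Observe the path stopped at $\sigma'$ and, given this path, a vector $\zeta\sim N((\mathcal I-\mathcal J_{\sigma'})^{1/2}\vartheta,I)$. The likelihood relative to $\vartheta=0$ is $\exp(\vartheta^\top Z-\frac12\vartheta^\top\mathcal I\vartheta)$, where
$$
Z=\int_0^{\sigma'}\phi(X_t)\big(dY_t-b_0(X_t)\,dt\big)+(\mathcal I-\mathcal J_{\sigma'})^{1/2}\zeta .
$$
Hence $Z$ is sufficient and has law $N(\mathcal I\vartheta,\mathcal I)$. The conditional law of the stopped path given $Z$ does not depend on $\vartheta$. We apply this kernel to $(1+\tau)\sqrt{T_0}\,S_2$.

It remains to change the drift from $b_0+g_m$ to $b$ and to remove the stopping. The change of drift costs a divergence of at most $CT\|g-g_m\|_2^2\to0$. Under $\mathbb P_b^y$, Lemma 1b gives
$$
\|\mathcal J_{T/2}-T_0\Sigma\|_{\rm op}=O_P\big(m\sqrt T+T\|g\|_2+1\big)=o_P(\tau T).
$$
So $\sigma'=T/2$ with probability tending to one. ∎

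### 3.2. Proof of Theorem 2

**Upper bound.** Suppose $\varepsilon\le K$. Apply Lemma 4 with $\mu=\mu_h$ to the first third and to the last third of the states. Let $\hat b_k$ be the first estimator if $k\ge n/2$, and the second otherwise. Keep the states, and draw the increments of the regulators independently from $\nu_{\hat b_k}(\cdot\mid X_{t_k},X_{t_{k+1}})$.

Step $k$ is separated from the data defining $\hat b_k$ by a time of at least $T/6-1$. By Lemma 1a, their joint law is at most twice the product of the marginals. By Lemmas 5, 4 and 1a, the divergence of the simulated law from the true one is therefore at most
$$
C_K\Delta h^{2\beta}\sum_{k<n}\mathbb E\,e^{-cd(X_{t_k})^2/\Delta}\le C_K\Delta h^{2\beta}\,n\sqrt\Delta=C_K\,\varepsilon .
$$
Taking $K=1$ gives $\delta(\mathcal S,\mathcal D)\le C\sqrt\varepsilon$, a bound that is trivial for $\varepsilon>1$. For general $K$, we see that the distance stays away from $1$ along any subsequence on which $\varepsilon$ is bounded.

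**Lower bound.** Fix $\lambda>0$ and $0<\omega\le1$. Let $\psi$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Define
$$
w=\omega\sqrt\Delta,\qquad a=\lambda(n\sqrt\Delta)^{-1/2},\qquad B(x)=-a\psi(x/w),\qquad b_1=B' .
$$
Then $b_1\ge0$ and $\int b_1=a$. The Hölder norm of $b_1$ is at most $Caw^{-\beta-1}$. So the drifts $\theta b_1$, $0\le\theta\le1$, belong to $\Theta$ provided that
$$
\lambda\le c\,\omega^{\beta+1}\varepsilon^{\beta+1/2}. \tag{7}
$$

*The states.* Let $Z$ be the likelihood ratio of one step for $\theta b_1$ against $0$. Under $\mathbb P_0^x$, Itô's isometry shows that $Z-1-\theta\int_0^\Delta b_1(X_t)\,dW_t$ has second moment at most $C\Delta^2\|b_1\|_\infty^4$. By Lemma 6, the $\chi^2$-divergence of the two transition laws from $x$ is at most
$$
32\,\mathbb E_0^xB(X_\Delta)^2+C\Delta^2\|b_1\|_\infty^4 .
$$
The chain rule and Lemma 1a now give, for the laws of the states,
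$$
\mathrm{KL}(\mathbb P_{\theta b_1}^{\mathcal S}\,\|\,\mathbb P_0^{\mathcal S})\le C\big(a^2+na^2w+\lambda^4\omega^{-4}T^{-1}\big)=C\lambda^2\omega+o(1). \tag{8}
$$

*The states and regulators.* In $\mathcal D$ we can compute
$$
N=(T\sqrt\Delta)^{-1/2}\sum_{k<n}\mathbf 1\{X_{t_k}\le\sqrt\Delta\}\,(Y_{t_{k+1}}-Y_{t_k}).
$$
Under $\mathbb P_0$, both $N$ and $N'=\int_0^Tb_1(X_t)\,dY_t$ are terminal values of continuous martingales. By Lemma 1b and 1c, in probability,
$$
\langle N\rangle\to1,\qquad\langle N'\rangle\to\lambda^2\|\psi'\|_2^2/\omega,\qquad\langle N,N'\rangle-\gamma_n\to0,
$$
where, by symmetry of the transition density,
$$
\gamma_n=\frac n{(T\sqrt\Delta)^{1/2}}\int_0^1b_1(z)\int_0^\Delta\mathbb P_0^z(X_t\le\sqrt\Delta)\,dt\,dz .
$$
For $z\le\sqrt\Delta$ and $t\le\Delta$, the probability here is at least $\mathbb P(|z+W_t|\le\sqrt\Delta)\ge1/3$. Hence $\lambda/3\le\gamma_n\le\lambda$.

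Pass to a subsequence on which $\gamma_n\to\gamma$. The martingale central limit theorem, (2) and Le Cam's third lemma give
$$
N\Rightarrow N(\theta\gamma,1)\quad\text{under }\mathbb P_{\theta b_1}. \tag{9}
$$

Suppose $\varepsilon$ is bounded below along a subsequence. For $\lambda\le1$, comparison of the two drifts $0$ and $b_1$ through (8) and (9) yields
$$
2\liminf\delta(\mathcal S,\mathcal D)\ge c\lambda-C\lambda\sqrt\omega .
$$
Choose $\omega$ so that the right side is positive, and then $\lambda$ so that (7) holds. Thus the distance does not tend to zero.

Suppose finally that $\varepsilon\to\infty$, so that (7) eventually holds for any $\lambda$ and $\omega$. Let $\theta$ be uniform on $\{1/J,2/J,\dots,1\}$. For large $\lambda$, (9) identifies $\theta$ with limiting error probability at most $1/J$. If $\omega$ is then chosen small enough, (8) shows that any rule based on $\mathcal S$ succeeds with probability at most $2/J+o(1)$. So $\liminf\delta(\mathcal S,\mathcal D)\ge1-3/J$ for every $J$. ∎

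### 3.3. Proof of Theorem 3

We have
$$
\delta(\mathcal D,\mathcal C)\le\delta(\mathcal S,\mathcal C)\le\delta(\mathcal S,\mathcal D)+\delta(\mathcal D,\mathcal C),
$$
and bounded $\rho$ forces $\varepsilon\to0$. By Theorem 2, it suffices to treat $\delta:=\delta(\mathcal D,\mathcal C)$.

**Upper bound for $1\le\beta\le2$.** Fill in each step using its conditional law under $\mathbb P_0$, given its endpoints and the increments of the regulators. Put $V=(b'+b^2)/2$. By (2), this conditional law has density proportional to $e^{\eta_k}$ with respect to the true one, where
$$
\eta_k=\int_{t_k}^{t_{k+1}}\big(V(X_t)-V(X_{t_k})\big)dt .
$$
We have $|V(x)-V(y)|\le C|x-y|^{\beta-1}$, using a bounded version of $b'$ if $\beta=1$. Thus $|\eta_k|\le C$ and $\mathbb E\eta_k^2\le C\Delta^{\beta+1}$. For such bounded $\eta$, $\log\mathbb Ee^\eta-\mathbb E\eta\le C\,\mathbb E\eta^2$. The total divergence is therefore at most $Cn\Delta^{\beta+1}$, and $\delta\le C\rho$.

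**Upper bound for $\beta>2$.** Suppose $\rho\to0$. We split the sample, as in [15]. Let $D_1$ and $D_2$ be two consecutive blocks of $\lfloor n/2\rfloor$ sampling intervals, with the regulators restarted at zero.

Compute $\hat b_1$ from $D_1$ by Lemma 4, with Lebesgue measure. Apply Lemma 8 to $D_2$, with $b_0=\hat b_1$ and $y=x_0$, to obtain a path $X^{(1)}$. Conditioning on $D_1$ shows that the law of $(D_1,X^{(1)})$ is within $CK^{-2}+o(1)$ of the law of $D_1$ together with an *independent* path from $\mathbb P_b^{x_0}$.

Next compute $\hat b_2$ from the sampled states of $X^{(1)}$. Apply Lemma 8 to $D_1$, with $b_0=\hat b_2$ and $y=X^{(1)}_{T/2}$, and concatenate the two paths. The total error is at most $CK^{-2}+o(1)$, uniformly in $b$. Since $K$ is arbitrary, $\delta\to0$.

**Lower bound.** Halving $\Delta$ with $T$ fixed does not increase $\delta$, and divides $\rho$ by a factor between $\sqrt2$ and $4$. We may therefore assume that $r\le\rho\le4r$ for a fixed $r>0$. We show that $\liminf\delta>0$, and that this lower limit tends to $1$ as $r\to\infty$. Constants without a subscript do not depend on $r$.

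As in [4, 16], we compare Bayes risks on a hypercube. The main device is an intermediate experiment in which the posterior is exactly a product measure.

*Part 1: the prior.* Put $m=\lfloor\Delta^{-1/2}/12\rfloor$ if $\beta<4$, and $m=\lceil1/h\rceil$ if $\beta\ge4$. Eventually
$$
1/h\le m\le\Delta^{-1/2}/12,\qquad m^2\le T/r^2 .
$$
Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$, $\int\phi^2=1$, and $\phi''$ a nonzero constant on $[1/4,3/4]$. Define
$$
\kappa=c_0\sqrt T\,m^{-\beta-1/2},\qquad g_j(x)=\kappa\sqrt{m/T}\,\phi(mx-j+1),\qquad b_\theta=\sum_{j=1}^m\theta_jg_j .
$$
For small $c_0$, we have $\kappa\le1$ and $b_\theta\in\Theta$ for all $\theta\in\{\pm1\}^m$. Let $\theta$ be uniform, and let $\mathbb P$ be the joint law of $\theta$ and the path.

Put $s=\kappa\sqrt m$ and $\Lambda=m^4\Delta^2s^2$. Then
$$
\Lambda\asymp rs;\qquad s\asymp r\ \text{ if }\beta<4;\qquad s\to\infty\ \text{ if }\beta\ge4. \tag{10}
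$$
The likelihood is $\prod_j\exp(\theta_jS_j-Q_j/2)$, where $S_j=\int_0^Tg_j(X_t)\,dY_t$ and $Q_j=\int_0^Tg_j^2(X_t)\,dt$. Given the path, the signs are independent with means $\mu_j=\tanh S_j$. The logarithm of the ratio of posterior to prior is
$$
\iota(\vartheta)=\sum_j\log(1+\vartheta_j\mu_j).
$$
Write $\iota=\iota(\theta)$.

*Part 2: the spread of $\iota$.* Since $\int\phi=0$, we have $\pi_{b_\theta}=1+O(T^{-1/2})$. By Lemma 1b, $\mathbb E(Q_j-\kappa^2)^2\le C\kappa^4/T$.

The martingales $\int g_j(X_t)\,dW_t$ are orthogonal. Knight's theorem [17, Chapter V] says that their time changes by the inverse brackets are independent Brownian motions. Evaluate these at time $\kappa^2$. By Itô's isometry, we obtain
$$
\theta_jS_j=\kappa\zeta_j+\kappa^2+e_j,\qquad\mathbb Ee_j^2\le C\kappa^2T^{-1/2}, \tag{11}
$$
with independent standard normal $\zeta_j$.

The function $F(x)=\log(1+\tanh x)=x-\log\cosh x$ is $2$-Lipschitz. So $t_*=m\,\mathbb EF(\kappa\zeta_1+\kappa^2)$ satisfies $|t_*|\le2s^2$ and
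$$
\mathbb E|\iota-t_*|\le2s+Cm\kappa T^{-1/4}\le C(1+r^{-1/2})\,s. \tag{12}
$$

*Part 3: the intermediate experiment.* Call step $k$ *hidden in cell $j$* if $X_{t_k}$ lies in the middle third of $[(j-1)/m,j/m]$ and the step stays within $\sqrt\Delta$ of $X_{t_k}$. Let $\mathcal G$ reveal all sampled states, which steps are hidden, and all other steps in full. Hidden steps do not touch the barriers, so $\mathcal G$ contains the data of $\mathcal D$.

Under $\mathbb P_0$, the hidden steps are independent given $\mathcal G$. Those in cell $j$ enter only the $j$th factor of the likelihood. Hence the pairs $(\theta_j,S_j)$ are independent given $\mathcal G$ under $\mathbb P$.

Put $\bar\mu_j=\mathbb E[\mu_j\mid\mathcal G]$. The analogue of $\iota$ for $\mathcal G$ is then $\bar\iota=\sum_j\log(1+\theta_j\bar\mu_j)$. Let $J=\iota-\bar\iota$. Two laws on $\{\pm1\}$ with means $\mu$ and $\bar\mu$ have Hellinger affinity at most $1-(\mu-\bar\mu)^2/8$. Therefore
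$$
\mathbb E[e^{-J/2}\mid\mathcal G]\le\exp\Big(-\frac18\sum_j\operatorname{Var}(\tanh S_j\mid\mathcal G)\Big). \tag{13}
$$

*Part 4: the hidden variance.* On the range of a step hidden in cell $j$, the function $g_j'$ is affine. By (2), $S_j$ is a $\mathcal G$-measurable variable plus
$$
\alpha\sum_{k\text{ hidden in }j}\Delta^{-3/2}\int_{t_k}^{t_{k+1}}(X_t-X_{t_k})\,dt,\qquad\alpha^2\asymp\frac{\kappa^2m^5\Delta^3}T=\frac\Lambda n .
$$
Given $(\mathcal G,\theta)$, the summands are independent and bounded by $1$.

Under $\mathbb P_0$, the $k$th summand has conditional variance $v((X_{t_{k+1}}-X_{t_k})/\sqrt\Delta)$, where
$$
v(z)=\operatorname{Var}\Big(\int_0^1W_t\,dt\Bigm|W_1=z,\ \sup_{t\le1}|W_t|\le1\Big)\in(0,1],\qquad|z|<1 .
$$
By (2), the likelihood ratio of a hidden step lies between two positive constants. Thus the conditional variances under $b_\theta$ are comparable to those under $\mathbb P_0$. For the same reason, the sum of these values of $v$ over the steps hidden in cell $j$ has stationary mean of order $n/m$.

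By Lemma 1c, for each $j$, with probability at least $1-C/T$,
$$
c\Lambda/m\le V_j:=\operatorname{Var}(S_j\mid\mathcal G,\theta)\le C\Lambda/m\le C. \tag{14}
$$
By (11), $\mathbb E(m^{-1}\sum_jS_j^2-6)_+\to0$. By Jensen's inequality, the same holds with $\bar S_j=\mathbb E[S_j\mid\mathcal G,\theta]$ in place of $S_j$. So, with probability tending to one, at least half of the indices satisfy both (14) and $|\bar S_j|\le6$.

For such an index, condition on $(\mathcal G,\theta)$ and put $U=S_j-\bar S_j$. Since $n/m\to\infty$, we have $\mathbb EU^4\le3V_j^2+4\alpha^2V_j\le4V_j^2$. It follows that
$$
\operatorname{Cov}(\tanh S_j,U)=\mathbb E\big[U(\tanh(\bar S_j+U)-\tanh\bar S_j)\big]\ge c\,\mathbb E[U^2;\,U^2\le8V_j]\ge cV_j/2 .
$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}(\tanh S_j\mid\mathcal G,\theta)\ge cV_j$.

Sum over $j$ and average given $\mathcal G$. The sum of variances in (13) is then at least $c\Lambda$ with probability tending to one. Consequently, for some $c_1>0$,
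$$
\mathbb Ee^{-J/2}\le e^{-2c_1\Lambda}+o(1),\qquad\mathbb P(J\le2c_1\Lambda)\le e^{-c_1\Lambda}+o(1). \tag{15}
$$

*Part 5: two decision problems.* The first is a list version of the converse of Verdú and Han [18]. The set $\{\vartheta:\iota(\vartheta)>t\}$ has prior mass at most $e^{-t}$, and contains $\theta$ with probability $\mathbb P(\iota>t)$. A set of prior mass at most $e^{-t}$ chosen from $\mathcal G$, possibly at random, contains $\theta$ with probability at most $\mathbb P(\bar\iota>t-c_1\Lambda)+e^{-c_1\Lambda}$. By (15),
$$
\delta\ge\sup_t\mathbb P(t<\iota\le t+c_1\Lambda)-2e^{-c_1\Lambda}-o(1). \tag{16}
$$
For $r\ge1$, centre the interval at $t_*$. Then (10) and (12) give
$$
\liminf\delta\ge1-C/r-2e^{-cr^2},
$$
which tends to $1$ as $r\to\infty$.

Now let $r>0$ be arbitrary. If $\beta\ge4$, then $\Lambda\to\infty$. By (10) and (12), $\iota$ lies with probability at least $1/2$ in a union of $C_r$ intervals of length $c_1\Lambda$. So (16) gives $\liminf\delta\ge1/(2C_r)$.

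If $\beta<4$, then $\Lambda\asymp r^2$, and $\iota$ is bounded in probability by (12). Let an action be a function $a:\{\pm1\}^m\to[0,1]$, with loss
$$
\tfrac12(1-a(\theta))^2+2^{-m-1}\sum_\vartheta a(\vartheta)^2\in[0,1].
$$
Put $\ell(x)=e^x/(1+e^x)$. The Bayes actions for the path and for $\mathcal G$ are $\ell(\iota(\cdot))$ and $\ell(\bar\iota(\cdot))$. Completing the square in the posterior risk gives
$$
\delta\ge\tfrac12\,\mathbb E\big(\ell(\iota)-\ell(\bar\iota)\big)^2 .
$$
If $\delta\to0$ along a subsequence, then $J\to0$ in probability there. Fatou's lemma gives $\liminf\mathbb Ee^{-J/2}\ge1$, which contradicts (15). ∎

## 4. Several Examples

Take $\Delta=n^{-\alpha}$ with $0\le\alpha<1$. By Theorems 2 and 3, each distance tends to $0$ when $\alpha$ exceeds the critical value in the table, and to $1$ when $\alpha$ is below it. At the critical value it stays away from $0$.

| Smoothness | Critical $\alpha$ for $\delta(\mathcal S,\mathcal D)$ | Critical $\alpha$ for $\delta(\mathcal D,\mathcal C)$ |
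|---|---|---|
| $\beta=1$ | $2/5$ | $1/2$ |
| $\beta=2$ | $2/7$ | $1/3$ |
| $1\le\beta\le4$ | $2/(2\beta+3)$ | $1/(\beta+1)$ |
| $\beta\ge4$ | $2/(2\beta+3)$ | $9/(8\beta+13)$ |

For Lipschitz drifts, the three regimes are illustrated by the following steps.

1. For $\Delta=n^{-2/3}$, the step used in the simulations of [12], all three experiments are equivalent.
2. For $\Delta=n^{-4/9}$, the regulators are superfluous, but the distance from the sample to the path tends to $1$.
3. For $\Delta=n^{-1/3}$, both distances tend to $1$.

Non-equivalence means that some decision problem separates the experiments. It does not mean that a given estimator loses its rate or its limit law.

## 5. Conclusion

For a Hölder drift of order $\beta\ge1$, two barriers, a known constant diffusion coefficient and $\Delta\le1$, the regulators are asymptotically superfluous exactly when $\sqrt\Delta$ is small compared with the optimal bandwidth. Recovering all the information in the path requires the stronger condition $\rho\to0$, which is also sufficient.

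We have not determined the exact rates at which the distances vanish below these thresholds. The cases of a single barrier and of an unknown diffusion coefficient are not covered.
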